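# On Proving the Multiclass and Multi-label C-Bounds by Expanding One Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laviolette, Morvant, Ralaivola and Roy [1] extended the C-bound on the risk of a majority vote to multiclass and multi-label outputs. We prove their bounds by expanding one square, with no appeal to an auxiliary inequality, and we replace their multi-label hyperplane argument by an ℓ¹ identity. This identity also shows that the multi-label bound controls the expected number of wrong labels.

## 1 Introduction

Ensemble methods such as Random Forests [2] predict by a weighted vote, which can be accurate even when every voter is weak. The C-bound of Lacasse et al. [3] accounts for this through the first two moments of the margin. The main theorem of [1] is its multiclass version (Theorem 3 there, Theorem 2 below). That paper also gives two variants and a multi-label version. We prove all four.

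The proof in [1] applies the Cantelli–Chebyshev inequality and then converts the variance back into moments. Later treatments rely on the same inequality [4, 5, 6]. The closest work to ours is that of Wu et al. [7], whose derivation is the simplest self-contained one that we know in this literature. They obtain $\Pr(Z\ge\varepsilon)\le \mathbf E(Z-a)^2/(\varepsilon-a)^2$ for $a<\varepsilon$ from Markov's inequality. They then substitute $a=\mathbf EZ-\operatorname{Var}Z/(\varepsilon-\mathbf EZ)$ and simplify the quotient.

We make two simplifications.

- **The probabilistic step.** We write the C-bound as the mean squared error of a rescaled margin. The complete proof is one line, with no variance and no quotient of quadratics to simplify.
- **The multi-label step.** We show that the relaxed margin of [1] is an affine function of an ℓ¹ distance. This removes the hyperplane, and proves the implication that [1] leaves to the reader and illustrates for two labels.

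The first simplification streamlines a classical argument and is not a new principle. Bounding an indicator by a quadratic is the standard route to Chebyshev-type inequalities [8], and quadratic losses have been used to bound the risk of binary votes [9]. Our square is that of [7] after a change of variable. Theorem 1 itself is the classical second-moment inequality. Its textbook proof is as short as ours if the Cauchy–Schwarz inequality is taken for granted, so against that proof our only gain is to need no such input. The second simplification uses a different argument from [1], and its consequence, Theorem 6, is new as far as we know.

Section 2 gives the computation and applies it to binary votes. Sections 3 and 4 treat multiclass and multi-label votes, and Section 5 concludes.

## 2 The C-Bound for Binary Classification

Throughout, $D$ is a distribution on $X\times Y$ and $\rho$ is a distribution on a set of voters. The risk of the majority vote $B_\rho$ is $\mathbf R_D(B_\rho)=\Pr(B_\rho(x)\ne y)$. Probabilities and expectations without a subscript are over $(x,y)\sim D$, and $\mathbf I$ denotes an indicator. All bounds on the risk hold whether ties in the vote are broken arbitrarily or counted as errors.

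For a square-integrable random variable $Z$ that is not almost surely zero, write

$$
\mu_1(Z)=\mathbf E Z,\qquad \mu_2(Z)=\mathbf E Z^2,\qquad \mathcal C(Z)=1-\frac{\mu_1(Z)^2}{\mu_2(Z)}.
$$

**Theorem 1.** *If $\mu_1(Z)>0$, then $\Pr(Z\le0)\le\mathcal C(Z)$.*

*Proof.* Let $t=\mu_1/\mu_2>0$. The square $(1-tZ)^2$ is at least $1$ wherever $Z\le0$, so

$$
\Pr(Z\le 0)\ \le\ \mathbf E\big[(1-tZ)^2\big]\ =\ 1-2t\mu_1+t^2\mu_2\ =\ 1-\frac{\mu_1^2}{\mu_2}.\qquad\square \tag{1}
$$

For $Y=\{-1,+1\}$, the vote $B_\rho(x)=\operatorname{sign}\mathbf E_{h\sim\rho}h(x)$ can err only where the margin $y\,\mathbf E_{h\sim\rho}h(x)$ is nonpositive. Taking this margin as $Z$ gives the binary C-bound.

## 3 The C-Bounds for Multiclass Classification

Now let $Y=\{1,\dots,Q\}$ with $Q\ge2$, and let the voters map $X$ to $Y$. Class $c$ receives the weight $p_c(x)=\mathbf E_{h\sim\rho}\mathbf I(h(x)=c)$, and $B_\rho(x)$ is a class of largest weight.

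### 3.1 Three Margins

**Definition 1** ([1, 2]). The *multiclass margin*, the *strength* against a class $c$, and the *$\omega$-margin* for $\omega\ge1$ are, respectively,

$$
\begin{aligned}
M_\rho(x,y)&=p_y(x)-\max_{c\ne y}p_c(x),\\
S_{\rho,c}(x,y)&=p_y(x)-p_c(x),\\
M_{\rho,\omega}(x,y)&=p_y(x)-1/\omega .
\end{aligned}
$$

Under $D$, each is a random variable with values in $[-1,1]$.

### 3.2 The Bounds and Their Proofs

**Theorem 2** (the multiclass C-bound; [1, Theorem 3]). *For all $\rho$ and $D$ with $\mu_1(M_\rho)>0$,*

$$
\mathbf R_D(B_\rho)\ \le\ 1-\frac{\mu_1(M_\rho)^2}{\mu_2(M_\rho)}.
$$

*Proof.* If the vote errs, some $c\ne y$ has $p_c(x)\ge p_y(x)$, so $M_\rho(x,y)\le0$. Apply (1) with $Z=M_\rho$. $\square$

The two variants follow from the same line.

**Theorem 3** ([1, Theorem 4]). *For all $\rho$ and $D$ with $\mu_1(S_{\rho,c})>0$ for every $c$,*

$$
\mathbf R_D(B_\rho)\ \le\ \sum_{c=1}^Q\Pr(S_{\rho,c}\le0)-1\ \le\ (Q-1)-\sum_{c=1}^Q\frac{\mu_1(S_{\rho,c})^2}{\mu_2(S_{\rho,c})}.
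$$

*Proof.* The number of classes $c$ with $S_{\rho,c}(x,y)\le0$ is at least one, because of $c=y$, and at least two when the vote errs. Take expectations, then apply (1) to each $S_{\rho,c}$. $\square$

The second relation is printed as an equality in [1], but it can be strict. Take $Q=2$, a uniform label $y$, and four equally weighted voters. Independently of $y$, let three or four voters be correct, each case having probability $1/2$. Both strengths then have $\mu_1=3/8$ and $\mu_2=5/16$, so the middle term is $0$ and the right-hand side is $1/10$.

**Theorem 4** ([1, Theorem 5]). *For all $\rho$, $D$ and $\omega\ge1$ with $\mu_1(M_{\rho,\omega})>0$,*

$$
\Pr(M_{\rho,\omega}\le0)\ \le\ \mathcal C(M_{\rho,\omega}).
$$

*Proof.* Apply (1) with $Z=M_{\rho,\omega}$. $\square$

For $\omega\le2$ this bounds the risk, since a class of weight above $1/2$ wins the vote.

## 4 The 2-Margin in the Multi-label Setting

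Here the labels $y$ and the outputs of the voters lie in $\{0,1\}^Q$. Let $p(x)=\mathbf E_{h\sim\rho}h(x)\in[0,1]^Q$. The vote $\overline B_\rho(x)$ is a point of $\{0,1\}^Q$ nearest to $p(x)$ in Euclidean distance.

**Definition 2** (the 2-margin; [1, Definition 6]). Let $\mathbf 1$ be the all-ones vector, and let $y_{i\to1/2}$ be $y$ with coordinate $i$ set to $1/2$. For any $i$, put

$$
\overline M_{\rho,2}(x,y)=\big(p(x)-y_{i\to1/2}\big)\cdot\big(y-\tfrac12\mathbf 1\big).
$$

**Theorem 5** (the multi-label C-bound; [1, Theorem 6]). *For all $\rho$ and $D$ with $\mu_1(\overline M_{\rho,2})>0$,*

$$
\mathbf R_D(\overline B_\rho)\ \le\ \Pr(\overline M_{\rho,2}\le0)\ \le\ \mathcal C(\overline M_{\rho,2}).
$$

*Proof.* Write $p=p(x)$. Whether $y_j$ is $0$ or $1$, we have $(p_j-y_j)(y_j-\frac12)=-\frac12|p_j-y_j|$. Summing over $j$ and adding $(y-y_{i\to1/2})\cdot(y-\frac12\mathbf 1)=\frac14$ gives

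$$
\overline M_{\rho,2}(x,y)=\tfrac14-\tfrac12\,\|p-y\|_1. \tag{2}
$$

The squared Euclidean distance is a sum over coordinates, so the vote rounds each $p_j$ to a nearest element of $\{0,1\}$. A wrong or tied label $j$ therefore has $|p_j-y_j|\ge\frac12$, which makes (2) nonpositive. This proves the first inequality, and the second is (1). $\square$

Definition 6 of [1] also displays an expanded formula, whose constant $-\frac14$ should read $+\frac14$. As printed, that formula equals $-\frac14-\frac12\|p-y\|_1$, and the hypothesis of the theorem could never hold. We have used the first formula of that definition.

All four bounds of [1] are now proved. Identity (2) gives more: the same quantity bounds the expected *number* of wrong labels, with no factor depending on $Q$.

**Theorem 6.** *Break ties in any way, and let $N(x,y)=\|\overline B_\rho(x)-y\|_1$. For all $\rho$ and $D$ with $\mu_1(\overline M_{\rho,2})>0$,*

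$$
\mathbf E N\ \le\ \mathcal C(\overline M_{\rho,2}).
$$

*Proof.* Let $Z=4\overline M_{\rho,2}$ and $t=\mu_1(Z)/\mu_2(Z)$, and note that $\mathcal C(Z)=\mathcal C(\overline M_{\rho,2})$. Each wrong label contributes at least $\frac12$ to $\|p-y\|_1$, so (2) gives $N\le1-Z$.

If $t\le1$, then $\mathbf EN\le1-\mu_1(Z)\le1-t\mu_1(Z)=\mathcal C(Z)$.

If $t>1$, then wherever $N\ge1$ we have $Z\le0$, and hence $1\le N\le1-Z\le1-tZ$. Thus $N\le(1-tZ)^2$ everywhere, and by (1) this square has mean $\mathcal C(Z)$. $\square$

These two cases mirror the known comparison between the binary C-bound and twice the Gibbs risk, recalled in [10].

## 5 Conclusion and Outlooks

Each C-bound above is the mean of a square that is at least $1$ wherever the margin is nonpositive. The output space enters only through the check that an error makes the margin nonpositive, and for multi-label votes this check reduces to rounding one coordinate. Since the multi-label bound also controls the number of wrong labels, its empirical version is a natural objective to study for learning votes under the Hamming loss.
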